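\documentclass[a4paper,10pt]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CR}{\mathcal{C}}
\newcommand{\Cin}{\mathcal{C}_{\mathrm{in}}}
\newcommand{\Cout}{\mathcal{C}_{\mathrm{out}}}
\newcommand{\Hb}{H_{\mathrm{b}}}

\title{Lossy Transmission of Independent Sources over Two-Way Channels: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the joint source-channel coding theorem of Weng, Alajaji, and Linder for independent memoryless sources and memoryless two-way channels (TWCs) on which Shannon's inner bound is tight. For finite alphabets the proof is self-contained, and its only probabilistic tools are Markov's inequality and the weak law of large numbers. The converse uses no information inequality: it turns a source-channel code into a channel code, decoded with the likelihood ratio of one time-averaged pair of letters. We also exhibit a TWC whose inner bound is tight and whose outer bound is not, so that the theorem applies but the original argument does not. Under regularity conditions that hold for Gaussian sources and channels, the proof extends to general alphabets and power constraints.
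\end{abstract}

\begin{IEEEkeywords}
Two-way channels, lossy joint source-channel coding, source-channel separation, mismatched decoding.
\end{IEEEkeywords}

\section{Introduction}
In Shannon's two-way channel (TWC) \cite{Shannon61}, two terminals transmit at the same time, and each may adapt its inputs to what it has received. Weng, Alajaji, and Linder \cite{WAL17} asked which distortions can be attained when two memoryless sources are exchanged over such a channel. Their main result \cite[Theorem~3]{WAL17} concerns independent sources and memoryless TWCs whose capacity region equals Shannon's non-adaptive inner bound. It states that a distortion pair is achievable exactly when the two rate-distortion (RD) values, scaled by the transmission rate, lie in that region. The purpose of this paper is to prove this theorem more simply.

Three approaches are available in the literature. In \cite{WAL17}, achievability is derived from Wyner-Ziv coding. The converse combines convexity of the RD function, superadditivity of mutual information, data processing, the chain rule, and concavity in the input distribution. It ends at Shannon's \emph{outer} bound, and so yields the theorem when the two bounds coincide. The later paper \cite{WAL21} states the result for symmetric channels, where they do.

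The second approach, which is the closest to ours, is that of Tian, Chen, Diggavi, and Shamai \cite[Secs.~II-B and V]{Tian14}. They prove that separation is optimal for independent unicast sources in finite-alphabet memoryless networks, and this contains the theorem. Their converse regards a source-channel code as a channel between blocks and has two stages. The converse of the RD theorem gives $I(U^K;\hat U^K)\ge KR(D)$, and random coding over the block channel then attains this mutual information. Third, Agarwal, Sahai, and Mitter \cite{ASM06} had earlier used random source words as channel codewords, under an excess-distortion criterion; see \cite{AMS13} for networks. The analysis in \cite{ASM06} uses the method of types and the continuity of the RD function in the source distribution.

We keep the idea of \cite{ASM06,Tian14} of feeding random codewords to the given code, and we change the decoder. Consider a source letter and its reconstruction at a uniformly chosen position of the block. This pair is a feasible test channel, so its mutual information is at least $R(D)$ \emph{by definition}. A decoder that multiplies the likelihood ratios of this pair, ignoring all memory in the code, attains that mutual information. The first stage of \cite{Tian14} therefore disappears, and the second takes one application of Markov's inequality and one of the law of large numbers. No convexity, chain rule, data processing, typicality, or counting of types is needed.

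Our contribution is this shortcut, not the separation statement. Its ingredients are classical: the threshold bound goes back to Shannon \cite{Shannon57}, and decoding with a metric other than the true channel law is familiar from mismatched decoding \cite{MKLS94} and from coding for individual channels \cite{LF12}. The achievability part is the standard one. We include its covering argument (cf.\ \cite[Ch.~9]{Gallager68}) so that no coding theorem has to be quoted.

Section~II contains the model and the complete proof for finite alphabets. Section~III, which the proof does not use, shows that the theorem covers channels that the outer bound cannot handle. Section~IV treats general alphabets under regularity conditions, including the additive white Gaussian noise (AWGN) TWC. Section~V concludes the paper.

\section{Lossy Transmission over Two-Way Channels}
\subsection{System Model}
Throughout, $\{i,j\}=\{1,2\}$ and logarithms are to base $2$. All alphabets are finite until Section~IV. Terminal~$i$ observes a memoryless source $U_i$, and the two sources are independent. The TWC is memoryless with transition probability $p(y_1,y_2|x_1,x_2)$.

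In a $(K,N)$ source-channel code, terminal~$i$ sends $X_{in}=f_{in}(U_i^K,Y_i^{n-1})$ for $n=1,\dots,N$, and then forms the estimate $\hat U_j^K=g_i(U_i^K,Y_i^N)$. The distortions of the code are $\Delta_i\triangleq\E[d(U_i^K,\hat U_i^K)]$, where $d(u^K,v^K)\triangleq K^{-1}\sum_k d(u_k,v_k)$. The single-letter measure $d$ takes values in $[0,\infty)$ and may depend on $i$.

\begin{definition}
The pair $(D_1,D_2)$ is achievable at rate $r\in(0,\infty)$ if there are $(K,N_K)$ codes with $K/N_K\to r$ and $\limsup_{K\to\infty}\Delta_i\le D_i$ for $i=1,2$.
\end{definition}

A channel code is defined in the same way, with the source blocks replaced by independent messages that are uniform on sets of sizes $M_1$ and $M_2$.

\begin{definition}
The capacity region $\CR$ consists of the non-negative pairs $(R_1,R_2)$ for which there are channel codes of lengths $N=1,2,\dots$ with vanishing average error probability and $\liminf_{N\to\infty}N^{-1}\log M_i\ge R_i$ for $i=1,2$.
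\end{definition}

The region $\CR$ is closed, by a diagonal argument, and a pair stays in $\CR$ when its rates are lowered. Shannon's inner bound $\Cin$ is the set of non-negative pairs satisfying
\begin{equation}
R_1\le I(X_1;Y_2|X_2),\qquad R_2\le I(X_2;Y_1|X_1)
\label{eq:bounds}
\end{equation}
for some independent inputs. The outer bound $\Cout$ allows dependent inputs. The RD function of $U_i$ is
\[
R^{(i)}(D)\triangleq\min_{p(v|u_i):\ \E[d(U_i,V)]\le D}I(U_i;V),
\]
with value $+\infty$ if the constraint cannot be met.

\subsection{Necessary and Sufficient Lossy Transmission Conditions}
Both directions use the likelihood ratio of a pair $(U,V)\sim p(u,v)$, extended to words as a product:
\[
\lambda(u^n,v^n)\triangleq\prod_{t=1}^n\frac{p(u_t,v_t)}{p(u_t)p(v_t)}.
\]
Letters of probability zero are discarded. If $U^n$ is i.i.d.\ with law $p(u)$, the definitions give
\begin{align}
\E[\log\lambda(U,V)]&=I(U;V),\label{eq:mean}\\
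\E[\lambda(U^n,v^n)]&=1\quad\text{for every fixed }v^n.\label{eq:one}
\end{align}

\begin{lemma}[\textbf{Achievability}]
If $(rR^{(1)}(D_1),rR^{(2)}(D_2))\in\CR$, then $(D_1,D_2)$ is achievable at rate $r$.
\label{lem:ach}
\end{lemma}
\begin{proof}
We first compress each source, omitting the index $i$. Let $(U,V)$ attain $R=R(D)$. If $R=0$, then $V$ is independent of $U$, so a single constant codeword attains distortion at most $D$. Otherwise, fix $\epsilon>0$ and call $(u^K,v^K)$ \emph{good} if
\[
d(u^K,v^K)\le D+\epsilon,\qquad \lambda(u^K,v^K)\le\tau\triangleq2^{K(R+\epsilon)}.
\]
For $K$ i.i.d.\ copies of $(U,V)$, let $q(u^K)$ be the probability that $(U^K,V^K)$ is good given $U^K=u^K$. By the law of large numbers, $q(U^K)\to1$ in probability. Good pairs satisfy $p(v^K)\ge p(v^K|u^K)/\tau$, so a word drawn from $p(v^K)$ is good for $u^K$ with probability at least $q(u^K)/\tau$. Hence $\lceil K\tau\rceil$ independent such words contain none that is good for $U^K$ with probability at most $\E[e^{-Kq(U^K)}]\to0$. Since $d$ is bounded, letting $\epsilon\to0$ slowly gives codebooks of size $2^{K(R+o(1))}$ and distortion at most $D+o(1)$.

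By hypothesis, there are channel codes of length $N_K=(1+o(1))K/r$ with vanishing average error probability whose message sets can hold the two codeword indices. Add independent uniform shifts, known to both terminals, to the indices modulo $M_1$ and $M_2$. The messages are then independent and uniform, so some fixed pair of shifts gives vanishing error probability. Channel errors thus add only $o(1)$ to each distortion.
\end{proof}

\begin{lemma}[\textbf{Converse}]
If a $(K,N)$ source-channel code has distortions $(\Delta_1,\Delta_2)$, then
\[
\tfrac KN\big(R^{(1)}(\Delta_1),R^{(2)}(\Delta_2)\big)\in\CR.
\]
\label{lem:conv}
\end{lemma}
\begin{proof}
Let $I_i$ and $\lambda_i$ be the mutual information and the likelihood ratio of the averaged law
\begin{equation}
p_i(u,v)\triangleq\frac1K\sum_{k=1}^K\Pr(U_{ik}=u,\ \hat U_{ik}=v).
\label{eq:avg}
\end{equation}
Its first marginal is the source law and its expected distortion is $\Delta_i$, so $I_i\ge R^{(i)}(\Delta_i)$ by definition. It suffices to show that $\frac KN(I_1,I_2)\in\CR$.

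Fix $\epsilon>0$. For $L\ge1$, put $\tau_i\triangleq2^{LK(I_i-\epsilon)}$ and $M_i\triangleq\lceil\tau_i/L\rceil$. Draw $M_i$ codewords of length $LK$ from source~$i$, with all words of both codebooks independent. The terminals run the given code $L$ times, each using the codeword of its message in place of its source. Terminal~$j$ obtains a reconstruction $\hat U_i^{LK}$ and selects a word of codebook~$i$ with the largest score $\lambda_i(\,\cdot\,,\hat U_i^{LK})$.

Fix the two messages and average over the codebooks. The $L$ runs are then independent copies of the original system. The log-score of the transmitted word is therefore a sum of $L$ i.i.d.\ terms, each with mean
\[
\sum_{k=1}^K\E[\log\lambda_i(U_{ik},\hat U_{ik})]=KI_i
\]
by (\ref{eq:avg}) and (\ref{eq:mean}). By the law of large numbers, its score exceeds $\tau_i$ with probability tending to one as $L\to\infty$.

The other $M_i-1$ words were never used, so they are independent of $\hat U_i^{LK}$. By (\ref{eq:one}), their total score has mean $M_i-1\le\tau_i/L$. By Markov's inequality, it exceeds $\tau_i$ with probability at most $1/L$.

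Thus the sum of the two error probabilities vanishes on average, and hence for some sequence of fixed codebook pairs. These codes have length $LN$, and intermediate lengths are obtained by padding. Their limiting rates are at least $\frac KN(I_i-\epsilon)$. Letting $\epsilon\to0$ completes the proof.
\end{proof}

The second assertion of the next theorem is \cite[Theorem~3]{WAL17}. The first is the two-way case of the separation theorem of \cite{Tian14}.

\begin{theorem}[\textbf{Joint Source-Channel Coding Theorem}]
For independent memoryless sources and a memoryless TWC, all with finite alphabets, $(D_1,D_2)$ is achievable at rate $r$ if and only if
\begin{equation}
\big(rR^{(1)}(D_1),\ rR^{(2)}(D_2)\big)\in\CR.
\label{eq:main}
\end{equation}
In particular, if $\CR=\Cin$, then $(D_1,D_2)$ is achievable if and only if
\begin{equation}
\left\{
\begin{array}{l}
r\cdot R^{(1)}(D_1)\le I(X_1;Y_2|X_2),\\[2pt]
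r\cdot R^{(2)}(D_2)\le I(X_2;Y_1|X_1)
\end{array}
\right.
\label{eq:single}
\end{equation}
for some $p(x_1,x_2)=p(x_1)p(x_2)$.
\label{thm:main}
\end{theorem}
\begin{proof}
Sufficiency is Lemma~\ref{lem:ach}. For necessity, apply Lemma~\ref{lem:conv} to each code in a sequence achieving $(D_1,D_2)$. Along a subsequence, the test channels attaining $R^{(i)}(\Delta_i)$ converge for both $i$. Their limits have distortion at most $D_i$, so $R^{(i)}(\Delta_i)$ tends to a finite number that is at least $R^{(i)}(D_i)$. Since $\CR$ is closed and rates may be lowered, (\ref{eq:main}) follows. When $\CR=\Cin$, (\ref{eq:main}) and (\ref{eq:single}) are the same condition.
\end{proof}

We have written $\Cin$ without a convex hull, as in the condition of \cite[Theorem~3]{WAL17}. If tightness is instead taken to mean that $\CR$ is the convex hull of $\Cin$, then (\ref{eq:main}) gives (\ref{eq:single}) with a time-sharing variable.

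Even Shannon's inclusion $\Cin\subseteq\CR$ need not be quoted. The proof that $\frac KN(I_1,I_2)\in\CR$ works for any reconstruction alphabet. With $K=N=1$, $U_i=X_i$, and $\hat U_i=(X_j,Y_j)$, it has $I_i=I(X_i;Y_j|X_j)$ and produces non-adaptive codes for (\ref{eq:bounds}).

\section{Lossy Transmission for a TWC with a Loose Outer Bound}
The proof in \cite{WAL17} passes from $\CR=\Cin$ to $\Cout=\Cin$. We show that this implication can fail, so the theorem as stated needs a converse that does not end at $\Cout$.

Let $X_1$ be a bit and let $X_2=(S,B)$ be a pair of bits. Both terminals receive
\begin{equation}
Y=\big(X_1,\ S,\ B\cdot\mathbf 1\{S=X_1\}\big).
\label{eq:ex}
\end{equation}
Write $\Hb$ for the binary entropy function. The capacity argument below is the rectangle property of deterministic protocols, a simple instance of dependence balance \cite{HW89}.

\begin{lemma}
The TWC (\ref{eq:ex}) has $\CR=\Cin$, while $(\Hb(1/3),\log3)\in\Cout\setminus\CR$.
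\label{lem:ex}
\end{lemma}
\begin{proof}
The two bounds in (\ref{eq:bounds}) are $H(Y|X_2)=H(X_1|X_2)$ and $H(Y|X_1)$. Take independent inputs with $a=\Pr(X_1=1)$ and $s=\Pr(S=1)$. The first bound is $\Hb(a)$, and
\begin{align*}
H(Y|X_1)&\le\Hb(s)+sa+(1-s)(1-a)\\
&\le\phi(a)\triangleq\log(2^a+2^{1-a}).
\end{align*}
Equality holds when $B$ is uniform and independent of $S$ and $s=2^{a-\phi(a)}$. By symmetry, $\Cin$ is the region under the curve $(\Hb(a),\phi(a))$, $1/2\le a\le1$. With $x=2a-1\in(0,1)$, the slope of this curve is
\[
-\frac{\ln2}{2}\cdot\frac{\tanh((x\ln2)/2)}{\operatorname{artanh}x}.
\]
The last fraction decreases in $x$, since its numerator is concave, its denominator is convex, and both vanish at $0$. As $\Hb(a)$ also decreases in $x$, the curve is concave. Thus $\Cin$ is compact and convex.

Now consider a channel code with messages $W_1,W_2$. The input pairs that produce a given value of $Y$ form a product set. By induction on $n$, so do the message pairs that produce a given $Y^{n-1}$. Hence $X_{1n}$ and $X_{2n}$ are independent given $Y^{n-1}$. If the error probability vanishes, Fano's inequality gives
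\begin{align*}
(1-o(1))\log M_i-1&\le H(Y^N|W_j)\\
&\le\sum_{n=1}^N H(Y_n|X_{jn},Y^{n-1}).
\end{align*}
After division by $N$, the pair of right-hand sides is an average of points of $\Cin$. Therefore $\CR=\Cin$.

Finally, let $X_2$ be uniform, and obtain $X_1$ by flipping $S$ with probability $1/3$, independently of $X_2$. Then $H(X_1|X_2)=\Hb(1/3)$, and given $X_1$ the output is uniform on three values. So $(\Hb(1/3),\log3)\in\Cout$. This pair is not in $\Cin$, because strict convexity gives $2^a+2^{1-a}<3$ for $0<a<1$.
\end{proof}

For example, let $U_1$ be Bernoulli$(1/3)$ and let $U_2$ be uniform on three letters, with Hamming distortion and $r=1$. The pair $(D_1,D_2)=(0,0)$ meets the necessary condition of \cite[Lemma~2]{WAL17}. By Theorem~\ref{thm:main}, it is not achievable.

\section{Lossy Transmission for General Alphabets and AWGN-TWCs}
We now allow standard Borel alphabets and measurable $d$, and define $R^{(i)}$ by an infimum. Real inputs may be subject to power constraints $\E[\sum_n X_{in}^2]\le NP_i$ with $P_i>0$. These are then imposed on both kinds of codes, and as $\E[X_i^2]\le P_i$ in (\ref{eq:bounds}) and (\ref{eq:single}).

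We use two basic facts about mutual information \cite{Pinsker64}. First, $I(U;V)$ is the supremum of the mutual informations between finite quantizations of $U$ and of $V$. Second, if it is finite, then the density $\lambda=dP_{UV}/d(P_U\times P_V)$ exists, $\log\lambda(U,V)$ is integrable, and (\ref{eq:mean}) holds.

\begin{theorem}
Both assertions of Theorem~\ref{thm:main} hold in this setting, provided that $\CR$ is bounded and, for $i=1,2$:
\begin{enumerate}
\item $R^{(i)}$, with values in $[0,\infty]$, is right-continuous at $D_i$;
\item if $R^{(i)}(D_i)$ is finite, it is attained by a pair $(U_i,V_i)$, and $d(u,v)\le a(u)+b(v)$ for some $a,b\ge0$ with $\E[a(U_i)]+\E[b(V_i)]<\infty$.
\end{enumerate}
\label{thm:gen}
\end{theorem}
\begin{proof}
\emph{Converse.} In Lemma~\ref{lem:conv}, compute $I_i$ and $\lambda_i$ from finite quantizations of the two letters in (\ref{eq:avg}). The coding argument is unchanged and gives $\frac KN(I_1,I_2)\in\CR$. Since $\CR$ is compact, taking suprema over the quantizers proves the lemma. For an achievable pair and any $\delta>0$, we eventually have $\Delta_i\le D_i+\delta$. Hence (\ref{eq:main}) holds at $(D_1+\delta,D_2+\delta)$, and condition~1 lets $\delta\to0$.

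\emph{Achievability.} In Lemma~\ref{lem:ach}, use the density $\lambda$. Put $\beta\triangleq\E[b(V)]+1$ and add the requirement $K^{-1}\sum_k b(v_k)\le\beta$ to the definition of a good pair. Replace each codeword that violates it by $(v_0,\dots,v_0)$, where $b(v_0)\le\beta$. Whichever codeword is output, the distortion is now at most $\beta+K^{-1}\sum_k a(U_k)$. This bound converges in $L^1$, so events of vanishing probability still contribute $o(1)$.

\emph{Power constraints.} An excess power of $o(1)$ is removed by appending a vanishing fraction of zero inputs. It therefore suffices to fix the random choices so that the powers are at most $P_i+o(1)$.

In Lemma~\ref{lem:conv}, the energy that terminal~$i$ spends per channel use is an average of $L$ i.i.d.\ terms. It converges in mean to a constant that is at most $P_i$, and so does its conditional expectation given the codebooks. With probability tending to one, the codebooks thus have both powers at most $P_i+o(1)$ and error probability $o(1)$.

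In Lemma~\ref{lem:ach}, fix $\epsilon>0$ and a large $K$. The code has rate within $\epsilon$ of $r$ and, on average over the shifts, distortions at most $D_i+\epsilon$ and powers at most $P_i$. Split a much longer source word into blocks of length $K$, draw fresh shifts for each block, and reproduce the leftover letters by $v_0$. By the law of large numbers, some fixed sequence of shifts meets all four bounds to within a further $\epsilon$. Letting $\epsilon\to0$ slowly completes the proof.
\end{proof}

Attainment and continuity of the RD function are also taken for granted in \cite{WAL17}. The growth bound in condition~2 holds for every bounded $d$, and for squared error with a source of finite variance.

Some growth condition is necessary. Let $U_1=(B,T)$, where $B$ is a uniform bit and $T\ge1$ is independent of $B$ with infinite mean, and let a wrong estimate of $B$ cost $T$. Then $R^{(1)}(0)=1$. However, on a finite TWC whose transition probabilities are all at least $\delta>0$, every output word has probability at least $\delta^N$ whatever the sources are. Every code then has $\Delta_1=\infty$.

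Consider finally the AWGN-TWC $Y_i=X_1+X_2+Z_i$, with independent Gaussian noises of variances $\sigma_i^2>0$, and let $\gamma_i\triangleq P_i/\sigma_j^2$. Han \cite{Han84} showed that $\CR$ is the rectangle $0\le R_i\le\frac12\log(1+\gamma_i)$. For independent unit-variance Gaussian sources under squared error, $R^{(i)}(D)=\max\{0,\frac12\log(1/D)\}$ for $D>0$ and is infinite otherwise. Conditions 1 and 2 hold with $a(u)=2u^2$ and $b(v)=2v^2$. By Theorem~\ref{thm:gen}, $(D_1,D_2)$ is achievable at rate $r$ if and only if
\[
D_i\ge(1+\gamma_i)^{-1/r},\qquad i=1,2.
\]

\section{Conclusion}
We proved the joint source-channel coding theorem for independent sources over TWCs from the definitions, using one likelihood ratio for both achievability and the converse. Decoding with the time-averaged law of a source letter and its reconstruction removes the information inequalities from the converse. Since the argument does not pass through Shannon's outer bound, it also covers channels on which only the inner bound is tight. Independence of the sources is what allows two independently chosen codewords to imitate them, and the results of \cite{WAL17} on correlated sources are not addressed here.

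\end{document}
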